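# Complete-Posterior Thompson Sampling for MNL Bandits with Polylogarithmic Memory per Product

Claude

*Autonomous unpublished manuscript*

Thompson sampling under multinomial logit (MNL) demand appears to force a choice: keep a few statistics per product and sample a surrogate law, or keep the history and sample the complete posterior. We show that the complete posterior can be sampled without the history. With $N$ products, a one-pass filter holding polylogarithmically many words per product returns a draw at any polynomially small total-variation distance from that posterior. This holds under adaptive assortments and uniformly in the display capacity $K$, and a draw takes $\tilde O(NK)$ operations. What costs memory is the number of independent draws: $m$ of them require $\tilde\Theta(mN)$ bits, for $m$ between a constant and $N$. A state that supports unlimited sampling therefore needs $\Omega(N^2)$ bits, although one draw needs only $\tilde O(N)$. The filter yields a batched Thompson sampling policy with $\tilde O(N)$ memory and Bayesian regret $O(\sqrt{NT\log(eNT)})$ over $T$ customers.

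*Key words:* dynamic assortment planning, multinomial logit, Thompson sampling, streaming inference

## 1. Introduction

**Motivation.** Under MNL demand, each choice is evidence about every product on display. The posterior of the attractions therefore couples all products that have been shown together, and its formula contains one denominator for each distinct assortment offered so far.

Vidal-Romero and Sauré (2026) call the resulting tension the *information-filtration trade-off*. Their product-wise clocks use two counters per product and discard the substitution evidence. Their full-likelihood policy keeps that evidence and has Bayesian regret $\tilde O(\sqrt{NT})$, but it presumes exact posterior draws. Its Gibbs approximation has the lowest regret in most of their experiments. That approximation rereads all past assortments before each decision, however, and it has no guarantee.

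**Objectives.** Their study compares particular representations. We ask about all of them: how much must a retailer remember in order to draw from the complete posterior? Even a Gaussian approximation has order $N^2$ parameters, so one might expect every filter of nearly linear size to sample from the wrong law. We prove that this is false, and we determine the memory required up to logarithmic factors.

**Methodological approach.** We use the clocks only to confine the attractions to a shrinking box. Each log-likelihood term is split into its tangent at the center of the box and a convex remainder. The tangents add up to one number per product. The remainders are subsampled into a few *reservoirs* as the customers arrive.

Substituting a subsample for the full sum would distort the posterior. We instead thin each reservoir at rates that depend on the current draw, which makes the subsample a latent variable of an exact Gibbs sampler. This sampler converges in logarithmically many rounds. All the subsamples it will need can thus be collected in advance, and the history can be discarded.

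**Contributions.** There are three results.

1. *Complete-posterior draws from a filter.* A state of $\tilde O(m)$ words per product yields $m$ independent posterior draws, up to total variation $\varepsilon$ (Theorem 1). The dependence on $T$ and $1/\varepsilon$ is polylogarithmic, and memory does not depend on $K$. No product needs a minimum number of observations.

2. *An implementable policy.* For any $\theta\in(0,1]$, a policy with $\tilde O(1/\theta)$ words per product draws each decision from the complete posterior given all but the latest $\theta$ fraction of the data. Its Bayesian regret is $O(\sqrt{NT\log(eNT)})$, uniformly in $K$ and $\theta$ (Theorem 2). If the history is stored, full-likelihood Thompson sampling itself can be run in $\tilde O(NK)$ operations per customer (Corollary 1).

3. *A matching converse.* Any filter needs $\Omega(mN)$ bits to produce $m$ independent draws. It needs as many to estimate the attractions within a factor $1+1/m$ of the Bayes risk (Theorem 3).

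The regret order is already attained by other policies. The advance is in the resources with which the complete posterior is sampled, and in the proof that the memory is nearly optimal.

**Organization.** Section 2 reviews related work and Section 3 gives the model. Sections 4, 5, and 6 prove one theorem each, and Section 7 concludes. The e-companion proves the four lemmas.

**Notation.** We write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ may change between lines. They, and the constants in $O(\cdot)$, depend only on the prior parameters $(v_{\min},\alpha_0,\beta_0)$. A tilde hides powers of $\log(emNT/\varepsilon)$.

## 2. Literature Review

**Assortment Learning.** Agrawal et al. (2019, 2026) and Saha and Gaillard (2025) attain regret with leading term $\tilde O(\sqrt{NT})$ from product-versus-outside comparisons. Chen and Wang (2018) give the matching lower bound. Our model, prior, and clocks are those of Vidal-Romero and Sauré (2026), whose sampler adapts Caron and Doucet (2012). Our regret proof starts from the posterior symmetry of Russo and Van Roy (2014). Phan et al. (2019) show that a small constant error in the sampling law can cause linear regret.

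**Sampling from Subsampled Data.** Maclaurin and Adams (2014) treat a subsample as a latent variable, and Quiroz et al. (2019) use Taylor expansions as control variates. The Poisson augmentation in Proposition 1(i) is due to Zhang and De Sa (2019), who compare its spectral gap with that of single-site Gibbs sampling.

Lee et al. (2019) sample online with a number of gradient evaluations that is polylogarithmic in $T$ and polynomial in the dimension and $1/\varepsilon$. They retain all data and assume concentration at rate $t^{-1/2}$ in every direction, which bandit data do not provide. Chen et al. (2026) obtain high-accuracy log-concave sampling from stochastic queries.

**Streaming Summaries.** Coresets (Huggins et al. 2016) and polynomial statistics (Huggins et al. 2017) replace the likelihood by a fixed approximation. Our subsampling rates play the role of the leverage scores of Spielman and Srivastava (2011) and Cohen et al. (2016). Our hard instance, a union of small random bipartite graphs, is modeled on lower bounds for graph sketches (Andoni et al. 2016).

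**Positioning.** Two further ideas are borrowed. One is to derive a strong data-processing inequality from a transport inequality, as in Braverman et al. (2016). The other is the analysis of coordinate Gibbs sampling by Ascolani et al. (2024). We add a dimension-free contraction for the Poisson augmentation, a convex decomposition of the MNL denominator that removes $K$ from the memory, a regret analysis for reused subsamples, and the converse. We know of no earlier high-accuracy sampler for the MNL posterior with nearly linear memory.

## 3. Problem Formulation

In period $t\in[T]$ the retailer displays $S_t\subseteq[N]$ with $|S_t|\le K$. Write $\bar S:=S\cup\{0\}$, where $0$ is the outside option and $v_0=1$. The customer's choice $I_t$ equals $i\in\bar S_t$ with probability
$$p_i(S_t,v)=\frac{v_i}{\sum_{j\in\bar S_t}v_j}.$$
Revenues $r_i\in[0,1]$ are known, and $R(S,v):=\sum_{i\in S}r_ip_i(S,v)$. An oracle returns a maximizer $S^*(v)$ under a fixed tie-breaking rule.

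Let $\mathcal H_t:=(S_\tau,I_\tau)_{\tau\le t}$. A policy is *admissible* if $S_t$ is a function of $\mathcal H_{t-1}$ and of a random seed independent of $v$ and of the customers. Its Bayesian regret is
$$\mathrm{Reg}_B(T):=\mathbb E\sum_{t=1}^T\big[R(S^*(v),v)-R(S_t,v)\big].$$

**ASSUMPTION 1.** *The attractions are independent, each with the $\mathrm{Gamma}(\alpha_0,\beta_0)$ law conditioned on $[v_{\min},1]$, where $0<v_{\min}<1$.*

This assumption holds throughout. We work with $u:=\log v\in[-W,0]^N$, where $W:=\log(1/v_{\min})$. Vectors in log-coordinates have coordinate $0$ equal to zero. The prior density is $\pi_0(u)\propto\prod_i\exp(\alpha_0u_i-\beta_0e^{u_i})$. Under any admissible policy, the *complete posterior* is
$$\pi_t(u)\propto\pi_0(u)\exp\sum_{\tau<t}\big(u_{I_\tau}-\Lambda_{S_\tau}(u)\big),\qquad \Lambda_S(u):=\log\sum_{j\in\bar S}e^{u_j}.$$

A *filter* holds a finite state. It updates that state using only $t$, the current pair $(S_t,I_t)$, and fresh randomness.

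Our constructions have an integer accuracy parameter $\ell\ge\log(eNT)$, and a *word* has $O(\ell)$ bits. Running times count real arithmetic operations, elementary functions, and standard scalar random variates. Finally, define the *exposure* of product $i$ by
$$x_i(S):=\frac{\mathbb 1\{i\in S\}}{1+|S|},\qquad E_{i,t}:=\sum_{\tau<t}x_i(S_\tau),$$
so that $\sum_iE_{i,t}\le T$ for $t\le T+1$.

## 4. Sampling the Complete Posterior from a Filter

Section 4.1 constructs the filter, Section 4.2 states its guarantee, and Section 4.3 proves it.

### 4.1. The Reservoir Filter

**Boxes.** The clock of product $i$ consists of $V_{i,t}$, its purchases before $t$, and $N_{i,t}$, the outside choices made before $t$ while it was displayed. We also keep an interval $\mathcal C_{i,t}$, initially $[-W,0]$.

Fix a large constant $C_0$. Whenever $E_{i,t}$ reaches a new threshold $C_0\ell4^j$, $j\ge1$, we replace the interval by its left, middle, or right half. We take the half whose midpoint is closest to $\log(V_{i,t}/N_{i,t})$, or the middle one if a count is zero. Let $w_{i,t}$ be the length of the interval, with $w_{0,t}:=0$. The boxes $\mathcal C_t:=\prod_i\mathcal C_{i,t}$ are nested, and $z_t$ denotes the center of $\mathcal C_t$.

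**LEMMA 1 (Clock Boxes).** *For every history,*
$$\frac{W^2}{1+E_{i,t}}\le w_{i,t}^2\le\frac{C\ell}{1+E_{i,t}},\qquad \sum_{t\le T}\sum_ix_i(S_t)w_{i,t}^2\le CN\ell^2.$$
*Under any admissible policy, $\mathbb P(u\notin\mathcal C_{T+1})\le e^{-\ell}$.*

**Records.** Storing one denominator takes $K$ words. The next lemma replaces it by an average of convex functions of only $k$ alternatives. For $h\in\mathbb R^k$ and $k\ge2$, set
$$Q(h):=\frac1{k(k-1)}\sum_{l\ne l'}(h_l-h_{l'})^2\le\frac4k\sum_lh_l^2.\tag{1}$$
For a tuple $J$ of $k$ alternatives, write $u_J:=(u_{J_1},\dots,u_{J_k})$.

**LEMMA 2 (Convex Short Records).** *Let $\underline a:=v_{\min}^2/8$ and $\bar a:=v_{\min}^{-2}$. For every $k\ge C$ there is a smooth $\psi:\mathbb R^k\to\mathbb R$, computable with its gradient in $\mathrm{poly}(k)$ operations, with two properties.*

*(i) $\underline a\,Q(h)\le h^\top\nabla^2\psi(y)h\le\bar a\,Q(h)$ for all $y\in[-W,0]^k$ and $h\in\mathbb R^k$.*

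*(ii) If $J$ is uniform on $\bar S^k$ and $\tilde\Lambda_S(u):=\mathbb E\,\psi(u_J)$, then $|h^\top\nabla^2(\tilde\Lambda_S-\Lambda_S)(u)h|\le Ce^{-ck}\|h\|_\infty^2$ on $[-W,0]^N$.*

Take the record length $k$ and an oversampling factor $\kappa$ to be sufficiently large constant multiples of $\ell$. A *record* is a pair $\omega=(\tau,J)$ with $J\in\bar S_\tau^k$. Define
$$\nu_\omega:=|\bar S_\tau|^{-k},\qquad \lambda_\omega:=\frac{4\kappa}k\sum_{l=1}^kw_{J_l,\tau}^2,$$
$$f_\omega(u):=\psi(u_J)-\psi(z_{\tau,J})-\nabla\psi(z_{\tau,J})^\top(u-z_\tau)_J.$$
We omit the all-zero tuple, for which $f_\omega=0$. A record is stored as $J$ together with the intervals of its entries in period $\tau$, which takes $O(k)$ words. By (1) and Lemma 2(i), every $u\in\mathcal C_\tau$ satisfies
$$Q\big((u-z_\tau)_J\big)\le\lambda_\omega/\kappa,\qquad 0\le f_\omega(u)\le\lambda_\omega/2.\tag{2}$$

**Tangents and Reservoirs.** The tangents are summed in the vector $g_t$, where
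$$g_{i,t}:=\sum_{\tau<t:\ i\in S_\tau}\big(\mathbb 1\{I_\tau=i\}-p_i(S_\tau,e^{z_\tau})\big).$$
A *reservoir* holds an independent $\mathrm{Poisson}(\nu_\omega\lambda_\omega)$ number of copies of each past record $\omega$. Line 3 of Algorithm 1 produces exactly these counts, as one sees by summing over the position given to $i$.

> **Algorithm 1 Reservoir Filter**
> 1. **Initialize:** $V_i,N_i,E_i,g_i\leftarrow0$ and $\mathcal C_i\leftarrow[-W,0]$. All reservoirs are empty.
> 2. **For** $t=1,\dots,T$, observe $(S_t,I_t)$ and execute lines 3 and 4.
> 3. For each reservoir and each $i\in S_t$, add $\mathrm{Poisson}(4\kappa x_i(S_t)w_{i,t}^2)$ records. Each has $i$ in a uniform position and independent uniform entries from $\bar S_t$ elsewhere.
> 4. For each $i\in S_t$, update $g_i,V_i,N_i,E_i$, and then $\mathcal C_i$.

### 4.2. The Sampler and Its Guarantee

Fix a period $t$. Sums and products over $\omega$ range over the records with $\tau<t$. For a vector $n=(n_\omega)$ of counts, define
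$$q_n(u)\propto\mathbb 1\{u\in\mathcal C_t\}\,\pi_0(u)\,e^{g_t^\top u}\prod_\omega\big(1-f_\omega(u)/\lambda_\omega\big)^{n_\omega}.$$
This density involves only the records with $n_\omega>0$.

> **Algorithm 2 Drawing from the Filter**
> 1. **Input:** $g_t$, $\mathcal C_t$, and $2\ell$ unread reservoirs. Set $\tilde u\leftarrow z_t$.
> 2. **For** each reservoir in turn, keep each stored copy of $\omega$ independently with probability $1-f_\omega(\tilde u)/\lambda_\omega$. Let $n$ count the copies kept, and redraw $\tilde u\sim q_n$.
> 3. **Return** the final pair $(\tilde u,n)$.

**THEOREM 1 (Posterior Draws in Nearly Linear Memory).** *Let $m\ge1$, $\varepsilon\in(0,1)$, and $\ell=\lceil C\log(emNT/\varepsilon)\rceil$. Run Algorithm 1 with $2\ell m$ reservoirs alongside any admissible policy that does not read them. The state can be limited to $O(mN\ell^5)$ words, uniformly in $K$. For every $t\le T+1$, $m$ calls of Algorithm 2 on disjoint reservoirs return $\tilde u^1,\dots,\tilde u^m$ with*
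$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(\tilde u^1,\dots,\tilde u^m\mid\mathcal H_{t-1}),\ \pi_t^{\otimes m}\Big)\le\varepsilon.$$
*Each call takes $\tilde O(NK)$ expected operations and $\tilde O(N)$ working registers.*

**Outline of the Argument.** The sampler targets
$$\bar\pi_t(u)\propto\mathbb 1\{u\in\mathcal C_t\}\,\pi_0(u)\exp\Big(g_t^\top u-\sum_\omega\nu_\omega f_\omega(u)\Big),$$
which is very close to $\pi_t$. Thinning a reservoir at $u\in\mathcal C_t$ leaves independent counts
$$n_\omega\sim\mathrm{Poisson}\big(\nu_\omega(\lambda_\omega-f_\omega(u))\big).$$
Call their joint law $P(u,\cdot)$, and write $\mu P$ for its mixture over $u\sim\mu$. The next proposition shows that Algorithm 2 is a Gibbs sampler for $\bar\pi_t$, and that the counts retain little information about the point at which they were thinned.

**PROPOSITION 1 (Invariance and Contraction).** *For every history, the following hold.*

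*(i) If $u\sim\bar\pi_t$ and $n\sim P(u,\cdot)$, then the law of $u$ given $n$ is $q_n$.*

*(ii) Every law $\mu$ on $\mathcal C_t$ satisfies*
$$\mathrm{KL}(\mu P\,\|\,\bar\pi_tP)\le\min\Big\{T,\ \frac{\mathrm{KL}(\mu\|\bar\pi_t)}{8\ell}\Big\}.$$

The last ingredient implements the draw in line 2 of Algorithm 2.

**LEMMA 3 (Sampling the Sparse Law).** *Let $u\in\mathcal C_t$ and $n\sim P(u,\cdot)$. There is a routine using $\tilde O(NK)$ expected operations and $\tilde O(N)$ registers whose output law is within $e^{-2\ell}$ of $q_n$ in total variation, except for a set of $n$ of probability at most $e^{-2\ell}$.*

### 4.3. Proof of Theorem 1

Step 1 compares the two posteriors, Steps 2 and 3 prove Proposition 1, and Step 4 collects the errors and costs.

**Step 1 (The Target).** Up to a constant, the log-likelihood equals $g_t^\top u$ minus the sum of the first-order Taylor remainders of $\Lambda_{S_\tau}$ at $z_\tau$. The sum of $\nu_\omega f_\omega$ over the records of period $\tau$ is the corresponding remainder of $\tilde\Lambda_{S_\tau}$.

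By Lemma 2(ii), the unnormalized log-densities of $\bar\pi_t$ and $\pi_t(\cdot\mid\mathcal C_t)$ therefore differ by at most $CTe^{-ck}$. Our choice of $k$ puts these two laws within $e^{-\ell}$ in total variation. Lemma 1 gives $\mathbb E\,\pi_t(\mathcal C_t^c)=\mathbb P(u\notin\mathcal C_t)\le e^{-\ell}$. Hence, under any admissible policy,
$$\mathbb E\,\mathrm{TV}(\pi_t,\bar\pi_t)\le\delta:=2e^{-\ell}.\tag{3}$$

**Step 2 (Invariance).** As a function of $u$,
$$P(u,n)\propto\exp\Big(\sum_\omega\nu_\omega f_\omega(u)\Big)\prod_\omega\big(1-f_\omega(u)/\lambda_\omega\big)^{n_\omega}.$$
The exponential cancels the sum over all records in $\bar\pi_t$, and what remains is $q_n$. This proves part (i).

**Step 3 (Contraction).** Define the seminorm $\|h\|_t^2:=\sum_\omega\nu_\omega Q(h_J)$. For $y\in\mathcal C_t$,
$$\nabla f_\omega(y)^\top h=\int_0^1(y-z_\tau)_J^\top\,\nabla^2\psi\big((z_\tau+s(y-z_\tau))_J\big)\,h_J\,ds.$$
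Cauchy–Schwarz for positive semidefinite forms, Lemma 2(i), and (2) give
$$\big(\nabla f_\omega(y)^\top h\big)^2\le\bar a^2(\lambda_\omega/\kappa)\,Q(h_J).\tag{4}$$
Poisson laws satisfy $\mathrm{KL}(\mathrm{Poisson}(\alpha)\|\mathrm{Poisson}(\beta))\le(\alpha-\beta)^2/\beta$. Using (2), and then (4) along the segment between $u,u'\in\mathcal C_t$, we obtain
$$\mathrm{KL}\big(P(u,\cdot)\|P(u',\cdot)\big)\le\sum_\omega\nu_\omega\frac{(f_\omega(u)-f_\omega(u'))^2}{\lambda_\omega/2}\le\frac{2\bar a^2}{\kappa}\|u-u'\|_t^2.$$
By joint convexity of relative entropy, every coupling of $u\sim\mu$ and $u'\sim\bar\pi_t$ satisfies
$$\mathrm{KL}(\mu P\|\bar\pi_tP)\le\frac{2\bar a^2}{\kappa}\,\mathbb E\|u-u'\|_t^2.\tag{5}$$
Since $\|u-u'\|_t^2\le4W^2T$, the right side is at most $T$ for our choice of $\kappa$.

For the second bound we use Talagrand's transport inequality in its strongly log-concave form (Bobkov and Ledoux 2000). If $\pi\propto e^{-\phi}$ on a convex set and $\nabla^2\phi\succeq H\succ0$, then every $\mu$ has a coupling with $\pi$ such that
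$$\mathbb E\,(u-u')^\top H(u-u')\le2\,\mathrm{KL}(\mu\|\pi).$$
By Lemma 2(i), the potential $\phi$ of $\bar\pi_t$ satisfies $h^\top\nabla^2\phi\,h\ge\beta_0v_{\min}\|h\|^2+\underline a\|h\|_t^2$. Some coupling therefore has $\mathbb E\|u-u'\|_t^2\le(2/\underline a)\mathrm{KL}(\mu\|\bar\pi_t)$. Substituting in (5) gives the factor $4\bar a^2/(\underline a\kappa)\le1/(8\ell)$, which proves part (ii).

**Step 4 (Errors and Costs).** The policy does not read the reservoirs, so given the history they are independent and have their nominal Poisson laws. Suppose first that the draws from $q_n$ are exact. Let $d_j$ be the relative entropy of the law of the $j$-th count vector with respect to $\bar\pi_tP$.

Part (ii) gives $d_1\le T$. By part (i) and data processing, the $j$-th draw has relative entropy at most $d_j$ with respect to $\bar\pi_t$. Part (ii) then gives $d_{j+1}\le d_j/(8\ell)$. Since $T\le e^{\ell-1}$ and $8\ell\ge e^2$, we get $d_{2\ell}\le e^{-2\ell}$. By Pinsker's inequality, the final counts and the final draw are within $e^{-\ell}$ of $\bar\pi_tP$ and $\bar\pi_t$, respectively.

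By Lemma 1, the size of a reservoir is Poisson with mean at most $C\kappa N\ell^2$. Cap it at twice this bound, discarding any excess. The cap binds with probability at most $e^{-2\ell}$. The caps and the routine of Lemma 3 add $O(\ell e^{-2\ell})$ to the error of each call.

Together with (3), the joint error of the $m$ conditionally independent calls is at most $Cme^{-\ell}\le\varepsilon$. The state has $2\ell m\cdot O(\kappa N\ell^2)\cdot O(k)=O(mN\ell^5)$ words, and Lemma 3 gives the running time. ∎

**REMARK 1 (Finite Precision).** An interval is encoded by $O(\log T)$ ternary choices, so the only real statistics are $E_i$ and $g_i$. Rounding the increments of $E_i$ to multiples of $1/T$ shifts each threshold by at most one, which affects only constants. Rounding those of $g_i$ to multiples of $e^{-C\ell}$ changes the log-density in Step 1 by at most $WNTe^{-C\ell}$. Proposition 1 holds for any vector $g_t$.

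## 5. Thompson Sampling without the History

Theorem 1 spends $\tilde O(N)$ words per independent draw, whereas a policy makes $T$ decisions. This section shows that polylogarithmically many calls of Algorithm 2 suffice for all of them.

### 5.1. The Reservoir Thompson Sampling Policy

Fix $\theta\in(0,1]$. Batch $b$ starts in period $t_b$ and has length $L_b:=\lceil\theta t_b\rceil$, where $t_0=1$ and $t_{b+1}=t_b+L_b$. The last batch is cut at $T$. There are $O(\ell/\theta)$ batches, and $L_b\le2L_{b-1}$.

> **Algorithm 3 Reservoir Thompson Sampling**
> 1. Set $\ell=\lceil C\log(eNT)\rceil$. Run Algorithm 1 from period 1, with $16\ell^2$ reservoirs set aside for each batch.
> 2. At $t_b$, call Algorithm 2 on that batch's reservoirs $8\ell$ times. Retain the $8\ell$ final count vectors and copies of $g_{t_b}$ and $\mathcal C_{t_b}$.
> 3. In each period $t$ of the batch, select one retained vector $n$ uniformly, draw $\tilde u_t\sim q_n$, and offer $S^*(e^{\tilde u_t})$.

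By Proposition 1(i), each draw in line 3 is marginally a posterior draw, up to the errors in Theorem 1. Draws in one batch are dependent because they share count vectors.

### 5.2. Bayesian Regret Bound

**THEOREM 2 (Regret with Nearly Linear Memory).** *Algorithm 3 stores $O(N\ell^7/\theta)$ words. Each period takes $\tilde O(NK+K/\theta)$ expected operations and one oracle call. For $t$ in batch $b$, we have $t-t_b<\theta t$ and*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\tilde u_t\mid\mathcal H_{t_b-1}),\ \pi_{t_b}\big)\le T^{-2}.$$
*Uniformly in $1\le K\le N$ and $\theta\in(0,1]$,*
$$\mathrm{Reg}_B(T)\le C\sqrt{NT\log(eNT)}.$$

For $\theta=1/T$, every batch is a single period. This gives an implementation of the full-likelihood policy, which draws afresh from $\pi_t$ in every period.

**COROLLARY 1 (Full-Likelihood Thompson Sampling).** *If the history is stored, a policy using $\tilde O(NK)$ expected operations and one oracle call per period generates a trajectory within total variation $1/T$ of that of full-likelihood Thompson sampling.*

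*Proof.* Take $\theta=1/T$ and generate each reservoir only when it is needed. To do so, store the past intervals and the running sums of the rates $4\kappa x_i(S_\tau)w_{i,\tau}^2$ over pairs $(\tau,i)$. Draw the Poisson size of the reservoir, and locate the pair that generates each record by binary search. A reservoir then costs $\tilde O(N)$ operations. The per-period errors in Theorem 2 sum to at most $1/T$. ∎

### 5.3. Proof of Theorem 2

The resource bounds and the accuracy of each draw follow from Theorem 1, since a batch's reservoirs are unread before it starts.

For regret, we analyze the ideal policy in which the retained vectors are independent with law $\bar\pi_{t_b}P$ and all draws from $q_n$ are exact. By Step 4 of Section 4.3, it can be coupled to agree with Algorithm 3 except with probability $CT\ell e^{-\ell}\le1/T$. The two regrets thus differ by at most one.

Let $\mathbb E_b$ condition on $\mathcal H_{t_b-1}$, and set
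$$Z_{i,b}:=1+E_{i,t_b},\qquad \xi_i(u):=x_i(S^*(e^u)),\qquad \bar\xi_{i,b}:=\int\xi_i\,d\bar\pi_{t_b}.$$
Note that $\sum_i\xi_i\le1$. The difficulty is that the shared count vectors might suppress a useful product for a whole batch. Step 2 shows that this is unlikely.

**Step 1 (Posterior Symmetry).** Let $t$ lie in batch $b\ge1$. By (3),
$$\mathbb E\,R(S^*(v),v)\le\mathbb E\,R(S_t,e^{\tilde u_t})+\delta.$$
Lemma EC.1(ii) of Vidal-Romero and Sauré (2026) states that
$$|R(S,v')-R(S,v)|\le\frac{\sum_{i\in S}|v_i'-v_i|}{\sum_{j\in\bar S}v_j}.$$
When $\log v$ and $\log v'$ both lie in $\mathcal C_{t_b}$, the right side is at most $v_{\min}^{-1}\sum_ix_i(S)w_{i,t_b}$. By Lemma 1, the expected regret in period $t$ is therefore at most
$$C\sqrt\ell\ \mathbb E\sum_i\bar\xi_{i,b}Z_{i,b}^{-1/2}+2\delta.\tag{6}$$
Given $\mathcal H_{t_{b-1}-1}$, the assortments of batch $b-1$ are independent of $u$, and so is $Z_{i,b}$. Applying (3) at $t_b$ and then at $t_{b-1}$ gives
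$$\mathbb E\sum_i\bar\xi_{i,b}Z_{i,b}^{-1/2}\le\mathbb E\sum_i\xi_i(u)Z_{i,b}^{-1/2}+\delta\le\mathbb E\sum_i\bar\xi_{i,b-1}Z_{i,b}^{-1/2}+2\delta.\tag{7}$$

**Step 2 (Rare Products Keep Their Exposure).** Fix $i$ and condition on $\mathcal H_{t_b-1}$. Suppose that $\bar\xi:=\bar\xi_{i,b}\ge1/(NT)$, and let $X(n):=\int\xi_i\,dq_n$.

The tilted law $\mu:=(\xi_i/\bar\xi)\,\bar\pi_{t_b}$ satisfies $\mathrm{KL}(\mu\|\bar\pi_{t_b})\le\log(NT)\le\ell$. By Proposition 1(i), the density of $\mu P$ with respect to $\bar\pi_{t_b}P$ is $X/\bar\xi$. Proposition 1(ii) and Pinsker's inequality give
$$\mathbb E_b\big(1-X/\bar\xi\big)_+=\mathrm{TV}(\mu P,\bar\pi_{t_b}P)\le1/4.$$
Thus $X\ge\bar\xi/2$ with probability at least $1/2$. By Hoeffding's inequality, this holds for at least a quarter of the $8\ell$ retained vectors, except with probability $e^{-\ell}$. In that case their average $\bar X$ is at least $\bar\xi/8$.

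**Step 3 (Charging Regret to Exposure).** Let batch $b$ be complete, and condition also on its retained vectors. Then $Z_{i,b+1}=Z_{i,b}+\sum_{s=1}^{L_b}Y_s$, where the $Y_s\in[0,1]$ are independent with mean $\bar X$.

The variable $Z_{i,b+1}-Y_s$ is independent of $Y_s$ and lies between $Z_{i,b+1}/2$ and $Z_{i,b+1}$. Under this conditioning,
$$\mathbb E\big[\sqrt{Z_{i,b+1}}-\sqrt{Z_{i,b}}\big]\ge\frac12\sum_s\mathbb E\big[Y_sZ_{i,b+1}^{-1/2}\big]\ge\frac{L_b\bar X}{2\sqrt2}\,\mathbb E\,Z_{i,b+1}^{-1/2}.$$
Combining this with Step 2 and $e^{-\ell}\le1/(NT)$ yields
$$L_b\,\bar\xi_{i,b}\,\mathbb E_bZ_{i,b+1}^{-1/2}\le C\,\mathbb E_b\big[\sqrt{Z_{i,b+1}}-\sqrt{Z_{i,b}}\big]+\frac{L_b}{NT}.\tag{8}$$
If $\bar\xi_{i,b}<1/(NT)$, then (8) holds trivially.

Batch $0$ is a single period. For the other batches, sum (6), apply (7) and $L_b\le2L_{b-1}$, and telescope (8). This gives
$$\mathrm{Reg}_B(T)\le2+C\sqrt\ell\,\Big(\mathbb E\sum_i\sqrt{E_{i,T}}+1+T\delta\Big)\le C\sqrt{NT\ell},$$
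where the last step uses Cauchy–Schwarz and $\sum_iE_{i,T}\le T$. ∎

## 6. The Memory That Every Filter Needs

### 6.1. The Lower Bound

**THEOREM 3 (Converse).** *There are constants $c,C$ with the following property. Let $K\ge2$, $C\le m\le N$, and $T\ge Nm^C$. There is a nonadaptive randomized policy under which every filter with at most $cmN$ bits, even with unlimited computation, has both limitations below.*

*(i) Any vectors $\tilde u^1,\dots,\tilde u^m$ generated from its final state satisfy*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\tilde u^1,\dots,\tilde u^m\mid\mathcal H_T),\ \pi_{T+1}^{\otimes m}\big)\ge1/200.$$

*(ii) Any estimator $\hat u$ generated from its final state satisfies*
$$\mathbb E\|\hat u-u\|^2\ge(1+1/m)\,\mathbb E\big\|\mathbb E[u\mid\mathcal H_T]-u\big\|^2.$$

Theorem 1 matches part (i) up to logarithmic factors. It matches part (ii) as well, since the average of its $m$ draws has risk at most $1+1/m$ times the Bayes risk, plus $NW^2\varepsilon$.

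This quantifies the information-filtration trade-off over all filters: memory of order $m$ per product corresponds to a relative loss of order $1/m$, up to logarithms. At $m=N$, it shows that a state supporting unlimited sampling needs $\Omega(N^2)$ bits. The theorem concerns filters that must serve an arbitrary policy. It is not a lower bound on regret.

### 6.2. Proof of Theorem 3

A first phase hides a random graph in the posterior dependence. A second phase reveals the attractions on one side of that graph. The posterior mean on the other side then moves by a matrix-vector product, which the filter cannot compute unless it has remembered the matrix.

**Step 1 (The Design).** Let $d:=\lfloor c_1m\rfloor$ for a small constant $c_1$, and let $s:=d^{20}$. Form $\lfloor N/(2d)\rfloor\ge N/(4d)$ disjoint blocks, each with two sides $A,B$ of $d$ products. Each block receives an independent uniform matrix $G\in\{0,1\}^{B\times A}$.

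- In phase 1, every product of the catalog is displayed alone for $Lsd$ periods, where $L$ is a large integer constant. Each pair $(j,i)\in B\times A$ then has a slot of $s$ periods. The assortment in that slot is $\{i,j\}$ if $G_{ji}=1$ and is empty otherwise.
- In phase 2, every product on an $A$ side is displayed alone for $s^2$ periods.

All later assortments are empty, and both phases fit within $Nm^C$ periods. Blocks are independent, and the matrices $G$ are independent of the phase-2 choices. Below, $o(1)$ refers to $d\to\infty$, and the condition $m\ge C$ makes $d$ as large as needed.

The Brascamp–Lieb inequality says that a density $e^{-\phi}$ on a convex set with $\nabla^2\phi\succeq H\succ0$ has covariance at most $H^{-1}$ (Bobkov and Ledoux 2000). The singleton displays therefore give
$$\mathrm{Cov}(u\mid\mathcal H_T)\preceq\frac C{sd}\,I.\tag{9}$$

**LEMMA 4 (The Block Posterior).** *The phase-1 history of a block determines a vector $u^\circ$, a positive diagonal matrix $D\preceq Csd\,I$, and a matrix $\Gamma\in\mathbb R^{B\times A}$. With $y:=D^{1/2}(u-u^\circ)$ on the block, they satisfy the following.*

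*(i) The pair $(u^\circ,D)$ has an encoding of $O(d\log d)$ bits. For a constant $c_2>0$, $\Gamma_{ji}\ge c_2/d$ if $G_{ji}=1$, and $\Gamma_{ji}=0$ otherwise.*

*(ii) With probability $1-o(1)$, the law of $y_A$ given phase 1 is within total variation $0.01$ of the standard Gaussian.*

*(iii) $\|\mathbb E[y_B\mid\mathcal H_T]-\Gamma y_A\|\to0$ in probability.*

**Step 2 (Decoding the Graph).** Let $\varsigma>0$ be a small constant. Suppose some estimator satisfies, on average over the blocks,
$$\mathbb P\Big(\big\|\hat u_B-\mathbb E[u_B\mid\mathcal H_T]\big\|>\varsigma/\sqrt{sd}\Big)\le0.01.\tag{10}$$
Put $\hat y_B:=D_B^{1/2}(\hat u_B-u_B^\circ)$. By Lemma 4(iii), $\|\hat y_B-\Gamma y_A\|\le C_1\varsigma$ except with average probability $0.01+o(1)$, where $C_1$ does not depend on $\varsigma$.

Give a decoder the filter's state after phase 1, the pairs $(u^\circ,D)$ of all blocks, and all phase-2 choices. For a given block and $h\in\mathbb R^d$, the decoder can simulate a random vector $\Psi(h)$ as follows. It regenerates that block's phase-2 choices with parameter $u_A^\circ+D_A^{-1/2}h$ and keeps the other blocks' actual choices. It then runs the filter from the stored state and outputs $\hat y_B$. For a matrix $X$, it can therefore evaluate
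$$\mathrm{err}(X):=\mathbb P\big(\|\Psi(h)-Xh\|>C_1\varsigma\big),$$
where the probability is over a standard Gaussian $h$ and the simulation.

Condition on the phase-1 history, the stored state, and the other blocks' phase-2 choices. Then $y_A$ has its phase-1 posterior law, and given $y_A$ the actual $\hat y_B$ is distributed as $\Psi(y_A)$. Lemma 4(ii) shows that $\mathbb E\,\mathrm{err}(\Gamma)\le0.02+o(1)\le0.025$ on average over the blocks. Hence $\mathrm{err}(\Gamma)>0.1$ has average probability at most $1/4$.

Among the finitely many possible values of $\Gamma$, the decoder selects any $\hat\Gamma$ with $\mathrm{err}(\hat\Gamma)\le0.1$ and outputs its support. If there is none, it guesses.

Suppose that $\mathrm{err}(\Gamma)\le0.1$, and put $X:=\hat\Gamma-\Gamma$. Then $\|Xh\|\le2C_1\varsigma$ with probability at least $0.8$. Since $\mathbb E\|Xh\|^4\le3\|X\|_F^4$, the Paley–Zygmund inequality gives
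$$\mathbb P\big(\|Xh\|\ge\|X\|_F/3\big)\ge(8/9)^2/3>0.2.$$
The two events intersect, so $\|X\|_F\le6C_1\varsigma$. By Lemma 4(i), the two supports differ in at most $(6C_1\varsigma d/c_2)^2$ entries. We choose $\varsigma$ to make this at most $d^2/8$.

**Step 3 (Counting Bits).** The decoder recovers at least $Nd/4$ independent uniform bits with average error rate at most $1/4+1/8=3/8$. The binary entropy of $3/8$ is below $0.96$ bits. By Fano's inequality and concavity, the decoder's input has at least $Nd/100$ bits of mutual information with the matrices $G$.

The phase-2 choices are independent of these matrices, and the pairs $(u^\circ,D)$ take $O(N\log d)$ bits. For large $d$, the state must therefore have at least $Nd/200$ bits. Thus (10) fails for every estimator when the filter has at most $cmN$ bits and $c$ is small enough.

**Step 4 (The Two Consequences).** By (9) and Markov's inequality, the average of $m$ independent posterior draws makes the probability in (10) at most $Cd/(m\varsigma^2)$. This is at most $0.005$ for small $c_1$. Vectors within expected total variation $1/200$ of such draws would then satisfy (10), which proves part (i).

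For part (ii), $\hat u$ and $u$ are independent given $\mathcal H_T$. The excess risk therefore equals $\mathbb E\|\hat u-\mathbb E[u\mid\mathcal H_T]\|^2$. Since (10) fails, it is at least
$$0.01\cdot\frac N{4d}\cdot\frac{\varsigma^2}{sd}.$$
By (9), the Bayes risk is at most $CN/(sd)$. The ratio is at least $c/d$, which is at least $1/m$ for small $c_1$. ∎

## 7. Concluding Remarks

The dependence in the MNL posterior is expensive to store, but a posterior draw does not require storing it. Each independent draw costs nearly linear memory, and polylogarithmically many calls of the sampler sustain Thompson sampling at Bayesian regret $\tilde O(\sqrt{NT})$.

The results have two limits. First, closeness to $\pi_t$ is averaged over the prior; for each individual history, the sampler is accurate for the posterior restricted to the clock box. Second, the constants and logarithmic powers are large, and we report no experiments.

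Two questions remain open. One is whether the factor $K$ can be removed from the running time, as it has been from the memory. The other is whether nearly linear memory suffices under adaptive assortments when products may be far more attractive than the outside option, so that the clocks no longer give narrow boxes.

# E-Companion: Proofs of the Lemmas

## EC.1. Clock Boxes

**Proof of Lemma 1.** After $j$ halvings, $w_{i,t}^2=W^24^{-j}$ and $4^j\le1+E_{i,t}\le1+C_0\ell4^{j+1}$. This gives the bounds on the widths. The bound on the sum follows from
$$\sum_t\frac{x_i(S_t)}{1+E_{i,t}}\le2\log(1+T).$$

For coverage, condition on $v$ and fix $i$ and a threshold $e_j:=C_0\ell4^j$. Both
$$V_{i,t}-v_iN_{i,t}\qquad\text{and}\qquad N_{i,t}-\sum_{\tau<t:\ i\in S_\tau}p_0(S_\tau,v)$$
are martingales with increments in $[-1,1]$. For $i\in S$ we have $x_i(S)\le p_0(S,v)\le x_i(S)/v_{\min}$ and $p_i(S,v)\le p_0(S,v)$. When stopped at the threshold, each martingale therefore has predictable variation at most $\sigma^2:=2(e_j+1)/v_{\min}$.

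By the inequality of Freedman (1975), such a martingale exceeds $\sqrt{2\sigma^2r}+r$ in absolute value with probability at most $2e^{-r}$. Take $r=3\ell$. Except with probability $4e^{-3\ell}$, both martingales are at most $C\sqrt{\ell e_j}$ in absolute value when the threshold is reached, with $C$ independent of $C_0$.

For large $C_0$ it follows that $N_{i,t}\ge e_j/2$ and $|V_{i,t}/N_{i,t}-v_i|\le C2^{-j}/\sqrt{C_0}$. Since $v_i\ge v_{\min}$, we obtain
$$|\log(V_{i,t}/N_{i,t})-u_i|\le w/4,\qquad w:=W2^{-j}.$$
Translate the old interval to $[0,2w]$ and suppose it contains $u_i$. The three halves are selected when the estimate lies below $3w/4$, between $3w/4$ and $5w/4$, or above $5w/4$. In each case the selected half contains $u_i$. A union bound over at most $NT$ pairs $(i,j)$ gives failure probability $4NTe^{-3\ell}\le e^{-\ell}$. ∎

## EC.2. Convex Short Records

**Proof of Lemma 2.** We expand the logarithm in a series and replace each term by a U-statistic. For $j\ge1$ and $y_0,\dots,y_j\in[-W,0]$, define
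$$\chi_j(y_0,\dots,y_j):=-\frac1j\prod_{l=1}^j\big(1-v_{\min}e^{y_l-y_0}\big).$$
Every factor lies in $[0,\rho]$, where $\rho:=1-v_{\min}^2$. Along a direction $h$, the first two derivatives of factor $l$ are bounded in absolute value by $|h_l-h_0|$ and $(h_l-h_0)^2$. The product rule and Cauchy–Schwarz give
$$|h^\top\nabla^2\chi_j\,h|\le\rho^{j-2}\sum_{l=1}^j(h_l-h_0)^2.\tag{EC.1}$$
Let $y$ be any finite vector with entries in $[-W,0]$, and let $\sigma_0,\sigma_1,\dots$ be independent uniform indices. Conditioning on $\sigma_0$ and using $\log x=-\sum_{j\ge1}(1-x)^j/j$, we get
$$\sum_{j\ge1}\mathbb E\,\chi_j(y_{\sigma_0},\dots,y_{\sigma_j})=\log\sum_le^{y_l}+\text{an affine function of }y.\tag{EC.2}$$
The geometric bounds justify differentiating twice term by term.

Define $\psi(y)$, for $y\in\mathbb R^k$, as the sum of the terms $j=1,\dots,k-1$ in (EC.2), but with the indices drawn from $[k]$ *without replacement*. Given $\sigma_0$, each term is a normalized elementary symmetric polynomial. Thus $\psi$ and its gradient are computable in $\mathrm{poly}(k)$ operations.

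*Part (ii).* The entries of $J$ at distinct positions are independent and uniform on $\bar S$. Hence $\tilde\Lambda_S$ is exactly the series (EC.2) for $(u_j)_{j\in\bar S}$, cut after $k-1$ terms. By (EC.1), the omitted terms contribute at most $4\|h\|_\infty^2\sum_{j\ge k}j\rho^{j-2}$ to the Hessian form.

*Part (i).* The law of $j+1$ independent indices from $[k]$ is a mixture of the law without replacement and the law conditioned on a repetition. The latter has weight at most $j(j+1)/(2k)$. Both laws are invariant under permutations of $[k]$, so both satisfy $\mathbb E(h_{\sigma_l}-h_{\sigma_0})^2\le Q(h)$.

By (EC.1), the Hessian forms of $\psi$ and $\log\sum_le^{y_l}$ therefore differ by at most
$$\Big(\frac1k\sum_{j\ge1}j^2(j+1)\rho^{j-2}+\sum_{j\ge k}j\rho^{j-2}\Big)Q(h)\le\frac Ck\,Q(h).$$
The second of these forms equals $\frac12\sum_{l\ne l'}p_lp_{l'}(h_l-h_{l'})^2$, where $p_l\propto e^{y_l}$ lies in $[v_{\min}/k,\,1/(kv_{\min})]$. It thus lies between $2\underline aQ(h)$ and $\bar aQ(h)/2$. Taking $k$ large proves the claim. ∎

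## EC.3. Sampling the Sparse Law

**Proof of Lemma 3.** We bound the condition number of $q_n$ and then run a coordinate Gibbs sampler. By the Poisson tail bound, we may assume $\sum_\omega n_\omega\le C\kappa N\ell^2$. Otherwise the routine returns $z_t$.

**Step 1 (Curvature).** Let $H$ be the matrix of the form $\|h\|^2+\|h\|_t^2$, and let $D:=\mathrm{diag}(1+E_{i,t})$. Period $\tau$ contributes to $\|h\|_t^2$ twice the variance of $h$ under the uniform law on $\bar S_\tau$.

Because $h_0=0$, this contribution is at least $x_i(S_\tau)h_i^2$ for each $i$, and hence at least $K^{-1}\sum_ix_i(S_\tau)h_i^2$. It is at most $2\sum_ix_i(S_\tau)h_i^2$. Summing over periods gives
$$h^\top Hh\ge(1+E_{i,t})h_i^2\ \text{ for each }i,\qquad D/K\preceq H\preceq2D.$$
The first inequality, (1), and the lower bound on the widths imply
$$Q(h_J)/\lambda_\omega\le h^\top Hh/(\kappa W^2).$$
Let $\hat H$ be the matrix of $\|h\|^2+\sum_\omega n_\omega Q(h_J)/\lambda_\omega$. By (2), its mean lies between $H/2$ and $H$.

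We use the matrix Chernoff bound (Tropp 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $r$, whose mean has spectrum in $[1/2,1]$. The sum has spectrum in $[1/4,2]$ except with probability $2Ne^{-c/r}$.

Apply this after conjugating by $H^{-1/2}$, splitting the deterministic term into small pieces and viewing the Poisson counts as limits of binomial ones. It gives $H/4\preceq\hat H\preceq2H$ except with probability $2Ne^{-c\kappa}$.

Let $\phi:=-\log q_n$. Each copy of $\omega$ contributes to $\nabla^2\phi$ the matrix
$$\frac{\nabla^2f_\omega}{\lambda_\omega-f_\omega}+\frac{\nabla f_\omega\nabla f_\omega^\top}{(\lambda_\omega-f_\omega)^2}.$$
Lemma 2(i), (2), and (4) give $c\hat H\preceq\nabla^2\phi\preceq C\hat H$. On the event above, throughout $\mathcal C_t$,
$$cD/K\preceq\nabla^2\phi\preceq CD.\tag{EC.3}$$

**Step 2 (Coordinate Updates).** We reproduce on a box the argument of Ascolani et al. (2024). Rescale the coordinates so that $\alpha I\preceq\nabla^2\phi\preceq I$, with $\alpha=c/K$.

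Let $\mu$ have a smooth positive density on the box, and let $F$ be the increasing triangular (Knothe) map from $\mu$ to $q_n$. Let $\mu_i$ be the image of $\mu$ under the map that replaces $x_i$ by $(1-\alpha)x_i+\alpha F_i(x)$ and fixes the other coordinates. A change of variables, the upper curvature bound, and concavity of the logarithm give
$$\sum_i\big[\mathrm{KL}(\mu_i\|q_n)-\mathrm{KL}(\mu\|q_n)\big]\le\alpha\,\mathbb E_\mu\Big[\nabla\phi^\top(F-x)+\frac\alpha2\|F-x\|^2-\sum_i\log\partial_iF_i\Big].$$
By strong convexity, the right side is at most
$$\alpha\,\mathbb E_\mu\big[\phi(F)-\phi(x)-\log\det\nabla F\big]=-\alpha\,\mathrm{KL}(\mu\|q_n).$$
The laws $\mu$ and $\mu_i$ have the same marginal off coordinate $i$. Among laws with that marginal, relative entropy is minimized by resampling coordinate $i$ from its conditional law under $q_n$.

By convexity, resampling a uniformly chosen coordinate thus multiplies relative entropy by at most $1-\alpha/N$. It also preserves smoothness and positivity. The uniform law has relative entropy at most the oscillation of $\phi$, which is $e^{O(\ell)}$. Starting from it, $O(NK\ell)$ updates suffice.

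**Step 3 (Cost of an Update).** By (EC.3) and Lemma 1, $w_{i,t}^2\,\partial_i^2\phi\le C\ell$ in the original coordinates. Split $\mathcal C_{i,t}$ into $\lceil\sqrt\ell\rceil$ equal cells. On each cell, the tangent at the midpoint lies below the conditional potential and within a constant of it.

Rejection sampling from the resulting piecewise exponential density therefore accepts with constant probability. Limiting each update to $C\ell$ trials adds negligible error. An evaluation reads only the records containing $i$, and their number averaged over $i$ is $\mathrm{poly}(\ell)$. The total expected cost is $\tilde O(NK)$. ∎

## EC.4. The Block Posterior

**Proof of Lemma 4.** Let $\phi$ be the negative log-density of the block's phase-1 posterior, and put $c_*:=v_{\min}^2/9$. Differentiating the singleton and pair likelihoods shows that, for large $L$ and throughout the box:

- $\nabla^2\phi\succeq c_*Lsd\,I$, and its diagonal entries are at most $Lsd$;
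- its only off-diagonal entries are $-sG_{ji}p_ip_j$, for $i\in A$ and $j\in B$, where $p_i,p_j$ are the choice probabilities from $\{i,j\}$ and $p_ip_j\in[c_*,1/4]$;
- $|\nabla^3\phi[h,h,h]|\le CLsd\|h\|^3$.

**Step 1 (Gaussian Approximation).** Let $u^\star$ minimize $\phi$ over the box. Integration by parts gives $\mathbb E[\nabla\phi(u)^\top(u-u^\star)]\le2d$ under the posterior. Strong convexity then gives $\mathbb E\|u-u^\star\|^2\le C/s$.

Under the prior, $u$ is within $2s^{-1/4}$ of the boundary with probability $O(ds^{-1/4})$. With probability $1-o(1)$, the point $u^\star$ is therefore at distance at least $s^{-1/4}$ from the boundary. Call such a history *regular*.

For a regular history, $\nabla\phi(u^\star)=0$. The cubic Taylor remainder is $O(ds^{-1/5})$ on the ball of radius $s^{-2/5}$ around $u^\star$. Outside this ball, both the posterior and the Gaussian with mean $u^\star$ and precision $\nabla^2\phi(u^\star)$ have mass $O(s^{-1/5})$. Their total-variation distance is thus $O(ds^{-1/5})=O(d^{-3})$.

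For every history, let $u^\circ$ round $u^\star$ to multiples of $1/s$, and let $D$ round the diagonal of $\nabla^2\phi(u^\star)$ up to integers. Using these rounded values moves the Gaussian by only $O(d/\sqrt s)$ in total variation. In the coordinates $y$, the rounded Gaussian is centered and has precision
$$\begin{pmatrix}I&-\Gamma^\top\\-\Gamma&I\end{pmatrix},\qquad \Gamma_{ji}:=\frac{sG_{ji}p_ip_j}{\sqrt{D_{ii}D_{jj}}},$$
with the probabilities evaluated at $u^\star$. The nonzero entries of $\Gamma$ lie in $[c_*/(Ld),\,1/(4c_*Ld)]$. This proves part (i).

**Step 2 (The Side $A$).** Under the rounded Gaussian, $y_A$ has precision $I-\Gamma^\top\Gamma$, and $\|\Gamma\|_F\le1/(4c_*L)$. For large $L$, the standard Gaussian has relative entropy at most $\|\Gamma^\top\Gamma\|_F^2/2$ with respect to this law. Pinsker's inequality gives part (ii) once $L$ is a large enough constant.

**Step 3 (The Posterior Mean on $B$).** Condition on a regular phase-1 history, and put $\zeta:=y_B-\Gamma y_A$. For some function $\varphi$ with values in the unit ball,
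$$\mathbb E\big\|\mathbb E[\zeta\mid y_A]\big\|=\mathbb E\big[\varphi(y_A)^\top\zeta\big].$$
The right side vanishes under the rounded Gaussian. Both laws have $\mathbb E\|\zeta\|^2=O(d)$, so Cauchy–Schwarz bounds it by $O(\sqrt{d\cdot d^{-3}})=o(1)$.

The block's phase-2 choices depend on $u$ only through $y_A$. Hence $\mathbb E\|\mathbb E[\zeta\mid\mathcal H_T]\|=o(1)$ as well. Phase 2 also adds curvature at least $c_*s^2$ to every coordinate in $A$, so the Brascamp–Lieb inequality gives
$$\mathbb E\big\|y_A-\mathbb E[y_A\mid\mathcal H_T]\big\|^2=O(d^2/s).$$
Part (iii) now follows from
$$\mathbb E[y_B\mid\mathcal H_T]-\Gamma y_A=\mathbb E[\zeta\mid\mathcal H_T]+\Gamma\big(\mathbb E[y_A\mid\mathcal H_T]-y_A\big).\qquad∎$$
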